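# The Cost of Autocorrelated Output in Simulation Selection: Sharp Limits for Batch Means with One Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chick and Gans derived a stopping boundary for deciding when to implement a simulated project, and suggested batch means for autocorrelated output. We determine what this can cost. The setting has one project, no sampling cost, a fixed normal prior, and additive stationary noise with known asymptotic variance. The discount rate $\delta$ tends to zero, and $L=\log(1/\delta)$. With independent normal output, the optimal loss relative to perfect information has order $\delta L^2$. When the noise is the centered waiting time of a light-tailed single-server queue, the Chick–Gans rule loses $\delta^{o(1)}$ for all batch sizes $o(L^3)$. The best batch size loses order $\delta L^3$, and no boundary for the sample mean attains the normal-theory constant. We find the exact leading constants in both cases. A procedure that uses medians and clipped batch sums comes arbitrarily close to the normal-theory constant if the noise has more than two moments and is strongly mixing at rate $\exp(-cn^\gamma)$ with $\gamma>1/2$. An infinite-server queue shows that no procedure extends this guarantee to $\gamma=1/2$.

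---

Chick and Gans (2009) choose the length of a simulation study to maximize the expected net present value (NPV) of the resulting decision. Their theory assumes independent normal output. Appendix D of their online companion argues that steady-state output can be handled by batching when a functional central limit theorem (FCLT) holds. It leaves open how much optimality is lost, and which conditions on the output are needed.

This paper studies both questions for $k=1$ alternative and a fixed prior. The difficulty is that a good rule must control errors whose probability is about $\delta$. At that level, one long busy period of a queue can matter more than the Gaussian fluctuations that the FCLT describes.

Section A defines the problem and reviews related results. Section B shows that neither a better batch size nor a better boundary recovers the normal-theory loss for a single-server queue. Section C specifies a procedure that recovers it, and shows that the procedure's mixing exponent is sharp. Section D contains the proofs. Section E describes two extensions and the limits of the analysis.

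## A. Autocorrelated Output and the Simulation Selection Problem

This section defines the loss, the stopping rules to be compared, and the benchmark for independent output.

### A.1. The Problem with One Alternative

A project has unknown expected NPV $\theta\sim\texttt{Normal}(\mu_0,\sigma^2/t_0)$, with prior density $f$. The simulation produces
$$X_j=\theta+Z_j,\qquad j=1,2,\ldots,$$
where $Z$ is strictly stationary, has mean zero, and is independent of $\theta$. Set $U_n=Z_1+\cdots+Z_n$ and $S_n=n\theta+U_n$. We assume that $\mathrm{Var}(U_n)/n\to\sigma^2\in(0,\infty)$ and that $\sigma^2$ is known.

A *rule* is a stopping time $T\in\{0,1,\ldots,\infty\}$ for the output. It implements the project at time $T$ and earns $e^{-\delta T}\theta$. Its loss relative to perfect information is
$$R(T)=\mathrm E[\theta^+]-\mathrm E[e^{-\delta T}\theta]=D(T)+F(T).$$
Here $D(T)=\mathrm E[\theta^+(1-e^{-\delta T})]$ is the loss from delay, and $F(T)=\mathrm E[\theta^-e^{-\delta T}]$ is the loss from implementing a bad project.

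The prior and the law of $Z$ stay fixed as $\delta\to0$. Thus $\delta t_0$ is small, as in the examples of Chick and Gans. Write
$$L=\log\frac1\delta,\qquad h_n=\log\frac1{\delta n},\qquad R_0=\tfrac12\sigma^2f(0)\,\delta L^2 .$$
The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the model and on fixed auxiliary parameters, but not on $\delta$, $n$ or $\theta$.

A *boundary rule* has the form $T=\inf\{n\ge0:S_n\ge g(n)\}$. The function $g$ is arbitrary, takes values in $[-\infty,\infty]$, and may depend on $\delta$. The Chick–Gans rule with batch size $m$ is the boundary rule
$$T_m=\inf\{n\in\{0,m,2m,\ldots\}:S_n\ge g_*(n)\},$$
$$g_*(n)=\sigma\sqrt\delta\,(t_0+n)\,b_1\!\Big(\frac1{\delta(t_0+n)}\Big)-\mu_0t_0,$$
where $b_1$ is their standardized boundary. We use only two of its properties:
$$0<b_1(s)\le s/\sqrt2,\qquad b_1(s)^2=s\,[\,2\log s-\log\log s+O(1)\,]\quad(s\to\infty).\tag{1}$$
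These are due to Bather (1983) and Chang and Lai (1987); see Yao (2006, §3.1).

**LEMMA 1.** *If the $Z_j$ are independent and normal, then $\inf_TR(T)\sim R_0$.*

This benchmark is the stopping version of the squared-logarithm law for Bayesian bandits (Lai 1987, Chang and Lai 1987). We include a proof only for completeness.

Let $\alpha(n)$ be the strong mixing coefficient of $Z$. It is the supremum of $|\mathrm P(E\cap E')-\mathrm P(E)\mathrm P(E')|$ over events $E\in\sigma(Z_j:j\le0)$ and $E'\in\sigma(Z_j:j\ge n)$.

**Condition Mix($\gamma$).** $\mathrm E|Z_1|^q<\infty$ for some $q>2$, and $\alpha(n)\le K\exp(-cn^\gamma)$.

For every $\gamma>0$, this condition implies the FCLT (Herrndorf 1984). Both counterexamples below satisfy it, and their outputs have moments of all orders.

### A.2. Related Results

Glynn and Whitt (1992) and Kim and Nelson (2006) justify sequential simulation procedures by functional limit theorems at a fixed confidence level. Blanchet et al. (2026) extend sequential stopping to heavy-tailed output. In our problem the confidence level is set by the economics and tends to one.

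The closest negative results are those of Fan and Glynn (2021). They show that optimized bandit algorithms can have polynomial regret when the variance or the serial dependence is misspecified, and that extra exploration gives a margin of safety. Here the asymptotic variance is correct. Our lower bounds also hold after optimizing over all batch sizes, all boundaries, or all rules. Grünewälder and Khaleghi (2017) and Zadorozhnyi et al. (2019) give regret bounds for bandits with mixing rewards. Our question is when the leading constant of the normal theory survives.

Several ingredients come from earlier work. Meyn (2006), Duffy and Meyn (2010) and Blanchet et al. (2013) study the heavy upper tail of a queue's sample mean. The tail exponent $2\sqrt J$ that appears below for the area of a busy cycle is known (see Perfilev and Wachtel 2018). The competition between a Gaussian deviation and one large term goes back to Nagaev (1969). We prove the uniform versions that we need.

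The procedure in §C uses the iterated median of Rousseeuw and Bassett (1990), and truncation in the spirit of Catoni (2012) and Bubeck et al. (2013). Its analysis borrows the idea of recursively separated blocks from Merlevède et al. (2011).

## B. Counterexample for Batch Means: A Single-Server Queue

Let $W_j=(W_{j-1}+\xi_j)^+$, $j\in\mathbb Z$, be the stationary waiting times of a GI/GI/1 queue. The $\xi_j$ are i.i.d. with negative mean. Assume that $\Lambda(u)=\log\mathrm Ee^{u\xi_1}$ vanishes at some $\eta>0$ and is finite on an open interval that contains $[0,\eta]$. Define
$$w=\mathrm EW_1,\qquad J=-\int_0^\eta\Lambda(u)\,du>0 .$$
The *queue model* is
$$Z_j=W_j-w+\omega_j,$$
where the $\omega_j$ are i.i.d. $\texttt{Normal}(0,\sigma_0^2)$ and independent of the queue. The value $\sigma_0=0$ is allowed. Output increases with waiting time, as it does when a project's benefit is the waiting cost that it would remove.

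### B.1. The Best Batch Size

Set
$$a^*=\frac{32}{729\,\sigma^2J^2},\qquad \kappa(a)=\min_{0\le u\le1}\Big\{u^2+\Big(\frac a{a^*}\Big)^{1/4}\sqrt{\tfrac{32}{27}(1-u)}\Big\}.$$
Note that $\kappa(0)=0$. Taking $u=1/3$ shows that $\kappa(a)<1$ for $a<a^*$.

**THEOREM 1.** *In the queue model, suppose that $m/L^3\to a\in[0,\infty)$ as $\delta\to0$.*

*(i) If $a<a^*$, then $R(T_m)=\delta^{\kappa(a)+o(1)}$.*

*(ii) If $a>a^*$, then $R(T_m)\sim a\,\mathrm E[\theta^+]\,\delta L^3$.*

*Moreover,*
$$\inf_{m\ge1}R(T_m)\sim\frac{32\,\mathrm E[\theta^+]}{729\,\sigma^2J^2}\;\delta L^3 .$$

In words, short batches let one busy period trigger a bad implementation, and batches that are long enough to prevent this delay every good project. No batch size keeps the loss within a constant multiple of $R_0$.

With a fixed batch size, the sequential rule is eventually much worse than a run of fixed length. Indeed, take $n=\lceil\delta^{-1/2}\rceil$ observations and implement if and only if $S_n\ge0$. This loses at most
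$$\delta n\,\mathrm E[\theta^+]+\mathrm E\big[|\theta|;\,|\theta|\le|U_n|/n\big]\le K(\delta n+1/n)=O(\sqrt\delta).$$

**Example 1.** An M/M/1 queue with service rate 1 and arrival rate $\rho<1$ satisfies the assumptions, with $\eta=1-\rho$ and $J=(1+\rho)\log(1/\rho)-2(1-\rho)$. Theorem 1 therefore applies at every stable traffic intensity.

### B.2. The Best Boundary

One might keep the sample mean as the state variable and recompute the boundary. The next result gives the exact limit of that approach. It covers rules that postpone their first review or use unequal batches, because $g$ may take the value $+\infty$.

**THEOREM 2.** *In the queue model, as $\delta\to0$,*
$$\inf_{\text{boundary rules }T}R(T)\sim R_0+\frac{\mathrm P(\theta>0)}{4J}\,\delta L^2 .$$

A new boundary restores the order $\delta L^2$, but it cannot restore the constant. With $\mu_0=0$ and a sufficiently diffuse prior, the extra term is an arbitrarily large multiple of $R_0$.

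## C. Simulation Selection with Mixing Output

This section shows that the extra term can be avoided by using more than the sample mean, provided that the output mixes quickly enough.

### C.1. A Procedure

Fix $\varepsilon\in(0,1)$ and $\gamma>0$ with $13^\gamma<4$. Every $\gamma\le0.54$ qualifies. Condition Mix($\gamma$) weakens as $\gamma$ decreases, so faster mixing is covered as well.

**Procedure $\mathcal{MC}$ (medians and clipping).** Run both tests below on the same output, and implement as soon as either succeeds.

1. *Median test.* Let $H=13^d$ be the smallest power of 13 that is at least $L^{1/\gamma}$. For each power of two $\ell\in[\log L,\delta^{-2}]$, do the following at time $H\ell$.

   (a) Form $H$ consecutive batch means of length $\ell$.

   (b) Replace each consecutive group of 13 values by its median. Repeat until one value remains.

   (c) The test succeeds if that value exceeds $\sqrt{(\log L)/\ell}$.

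2. *Clipped test.* Do the following at each time $n=\lfloor(1+\varepsilon)^i\rfloor$ in $[\exp((\log L)^2),\,\delta^{-1-\varepsilon/2}]$.

   (a) Form $r=\lfloor n^{\gamma/5}\rfloor$ consecutive segments of length $\lfloor n/r\rfloor$.

   (b) Drop the last $\lceil n^{1/4}\rceil$ observations of each segment. Let $B_1,\ldots,B_r$ be the sums of the remaining observations.

   (c) The test succeeds if $\sum_{i=1}^r\min\{B_i,\sqrt n/L\}\ge\sigma\sqrt{2n(h_n+\varepsilon L)}$.

The median test accepts clearly good projects early. The clipped test handles small positive $\theta$, which determine the constant in $R_0$.

**THEOREM 3.** *Under Condition Mix($\gamma$), with $13^\gamma<4$, Procedure $\mathcal{MC}$ satisfies*
$$R\le\big((1+\varepsilon)^5+o(1)\big)R_0+O\big(\delta L^{1/\gamma}(\log L)^3\big)$$
*as $\delta\to0$. If $\gamma>1/2$, the last term is $o(R_0)$.*

The procedure uses only $\sigma$, $\delta$, $\gamma$ and $\varepsilon$. By Lemma 1, no guarantee for this class of outputs can have a leading term below $R_0$.

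### C.2. Counterexample for All Rules when $\gamma\le1/2$

Fix $\gamma\in(0,1]$, $\zeta>0$ and $\sigma^2>0$. At each integer time, a Poisson($\nu$) number of jobs enters an infinite-server queue. Each job stays for $G$ periods, counting the period of arrival, where $\mathrm P(G>j)=\exp(-\zeta j^\gamma)$ for $j=0,1,\ldots$. Arrivals and stays are independent. Let $Q_j$ be the number of jobs present at time $j$.

Choose $\nu>0$ with $\nu\mathrm EG^2<\sigma^2$. Set $Z_j=Q_j-\mathrm EQ_j+\omega_j$, where the $\omega_j$ are independent centered normals with variance $\sigma^2-\nu\mathrm EG^2$.

**THEOREM 4.** *This noise has asymptotic variance $\sigma^2$, has moments of all orders, and satisfies Condition Mix($\gamma$). Over all rules, including those designed for its law,*
$$\liminf_{\delta\to0}\frac{\inf_TR(T)}{\delta L^{1/\gamma}}\ge\zeta^{-1/\gamma}\,\mathrm E[\theta;\,0<\theta<1].$$

Thus the threshold $\gamma>1/2$ is sharp. At $\gamma=1/2$, a small $\zeta$ forces an arbitrarily large multiple of $R_0$, with the same prior and the same $\sigma^2$. For $\gamma<1/2$, the order $\delta L^2$ is unattainable, and Theorems 3 and 4 agree to within a factor $O((\log L)^3)$.

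## D. Mathematical Proofs

Inequalities that involve $\delta$ are asserted for all sufficiently small $\delta$. We write $\mathrm P_\theta$ and $\mathrm E_\theta$ for conditioning on $\theta$.

Two facts about mixing are used. First, Yokoyama (1980, Theorem 1) shows that a centered stationary sequence with $\mathrm E|Z_1|^q<\infty$ satisfies
$$\mathrm E|U_n|^p\le Kn^{p/2}\tag{2}$$
whenever $2<p<q$ and $\sum_nn^{p/2-1}\alpha(n)^{1-p/q}<\infty$. Condition Mix($\gamma$) makes this sum finite.

Second, let $V_1,\ldots,V_r\in[0,1]$ depend on successive blocks of $Z$ that are at least $n$ apart. Then
$$\Big|\mathrm E\prod_iV_i-\prod_i\mathrm EV_i\Big|\le(r-1)\,\alpha(n).\tag{3}$$
For $r=2$, integrate the covariances of the indicators of $\{V_1>s\}$ and $\{V_2>t\}$. The general case follows by induction.

### D.1. Tail Estimates for the Queue Model

A *cycle* runs from one zero of $W$ up to, but not including, the next. Let $\tau$ be the length of a generic cycle, and let $A$ be the sum of its waiting times.

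Lundberg's inequality gives $\mathrm P(W_0>x)\le e^{-\eta x}$. Hence
$$\mathrm P(W_1,\ldots,W_n>0)\le\mathrm P(W_0+\xi_1+\cdots+\xi_n>0)\le Ke^{n\Lambda(\eta/2)}.$$
From its first zero onward, $W$ agrees with the queue restarted empty at time 0, which is independent of the past. So Condition Mix(1) holds, (2) holds for every $p>2$, and $\tau$ has an exponential tail. The regenerative central limit theorem gives
$$\sigma^2=\sigma_0^2+\sigma_W^2,\qquad\sigma_W^2=\mathrm E(A-w\tau)^2/\mathrm E\tau>0 .$$

Restarting the queue empty can only reduce later waiting times. Let $U'_\ell$ be the sum of $\ell$ noise terms after a restart. It obeys the same central limit theorem as $U_\ell$. There is therefore a $K_*$ such that $\mathrm P(U'_\ell\ge-K_*)\ge1/3$ for all $\ell\ge0$. Restarting when $U$ first reaches $x$ yields
$$\mathrm P\Big(\max_{j\le n}U_j\ge x\Big)\le3\,\mathrm P(U_n\ge x-K_*).\tag{4}$$

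Let $\Gamma_\ell=\sum_{j=1}^\ell(\xi_1+\cdots+\xi_j)$. Comparing a Riemann sum with its integral gives
$$\log\mathrm Ee^{\eta\Gamma_\ell/\ell}=\sum_{i=1}^\ell\Lambda(\eta i/\ell)=-\ell J/\eta+O(1).\tag{5}$$
On $\{\tau=\ell+1\}$ we have $A=\Gamma_\ell$. For $x>0$ and $0<J'<J$, it follows that
$$\mathrm P(A\ge x)\le K\sum_{\ell\ge1}e^{-\eta x/\ell-\ell J/\eta}\le Ke^{-2\sqrt{J'x}},$$
because $\eta x/\ell+\ell J'/\eta\ge2\sqrt{J'x}$. Hölder's inequality then gives
$$\mathrm E\big[\tau e^{C\sqrt A}\big]<\infty\qquad\text{for every }C<2\sqrt J.\tag{6}$$

**LEMMA 2.** *In the queue model:*

*(i) $\mathrm P(U_n\ge x)\ge\exp\{-K(1+\sqrt x+x/n)\}$ for all $n\ge1$ and $x\ge0$.*

*(ii) Along any sequence with $n,v\to\infty$, $v=o(n^2)$ and $0\le y=o(n)$,*
$$-\log\mathrm P(U_n\ge y+v)\le(1+o(1))\Big(\frac{y^2}{2\sigma^2n}+2\sqrt{Jv}\Big).$$

**Proof of Lemma 2.** (i) Choose $d>0$ with $\mathrm P(\xi_1\ge d)>0$. Let $\ell=\lceil K'(1+\sqrt x+x/n)\rceil$ and $\ell'=\min\{\ell,n\}$. For a large enough constant $K'$, we have $\ell'(d\ell-w)\ge x+K_*$. Consider three independent events:

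- $\xi_j\ge d$ for $-\ell<j\le\ell'$, which forces $W_1,\ldots,W_{\ell'}\ge d\ell$;
- $\omega_1+\cdots+\omega_{\ell'}\ge0$;
- the sum of the remaining $n-\ell'$ terms, restarted at $\ell'$, is at least $-K_*$.

Together they imply $U_n\ge x$, and their joint probability is at least $\mathrm P(\xi_1\ge d)^{2\ell}/6$.

(ii) We obtain $v$ from an initial stretch and $y$ from the rest of the run. Fix $\varepsilon>0$, and let $\ell=\lceil(1+\varepsilon)\eta\sqrt{v/J}\rceil=o(n)$.

Tilt the law of $\xi_1,\ldots,\xi_\ell$ by a density proportional to $e^{\eta\Gamma_\ell/\ell}$. The $\xi_i$ remain independent. Under the tilted law, $\Gamma_\ell$ has variance $O(\ell^3)$ and mean
$$\sum_{i=1}^\ell i\,\Lambda'(\eta i/\ell)\sim\frac{\ell^2}{\eta^2}\int_0^\eta u\Lambda'(u)\,du=\frac{\ell^2J}{\eta^2}\ge(1+\varepsilon)^2v .$$
So $\Gamma_\ell$ lies within $\ell^{7/4}$ of this mean with tilted probability tending to one. Undoing the tilt on that event and using (5),
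$$\mathrm P(\Gamma_\ell\ge v+w\ell)\ge e^{-(2+o(1))\ell J/\eta}=e^{-(2+o(1))(1+\varepsilon)\sqrt{Jv}}.$$
Since $W_1+\cdots+W_\ell\ge\Gamma_\ell$, this event and $\omega_1+\cdots+\omega_\ell\ge0$ imply $U_\ell\ge v$.

Now fix $z>0$. Put $n'=n-\ell$ and $r=\max\{1,\lceil y^2/(z^2\sigma^2n')\rceil\}=o(n)$. Split the remaining observations into $r$ nearly equal blocks, and restart the queue before each block. The restarted sums are independent of each other and of the initial events.

Each restarted sum exceeds $z\sigma\sqrt{n'/r}$ with probability tending to the standard normal tail $\bar\Phi(z)$. If all of them do, their total is at least $y$. The negative log-probability of this is at most
$$\Big(1+\frac{y^2}{z^2\sigma^2n'}\Big)\big(-\log\bar\Phi(z)+o(1)\big).$$
The additive constant is $o(\sqrt v)$. Let $\varepsilon\to0$ and $z\to\infty$, and use $-z^{-2}\log\bar\Phi(z)\to1/2$. □

**LEMMA 3.** *In the queue model, fix $0<C<2\sqrt J$ and $K_0>0$. Define*
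$$I_n(x)=\min_{0\le v\le x}\Big\{\frac{(x-v)^2}{2\sigma^2n}+C\sqrt v\Big\}.$$
*Then $\mathrm P(\max_{j\le n}U_j\ge x)\le Ke^{-I_n(x)}$ for all $n\ge1$ and $0\le x\le K_0n^{2/3}$.*

**Proof of Lemma 3.** The proof bounds an exponential moment that treats small and large cycles differently. It suffices to consider large $n$.

Fix $C'\in(C,2\sqrt J)$, and let $0\le\lambda\le K_0n^{-1/3}/\sigma^2$. Define
$$\varphi(a)=\begin{cases}\lambda a,&a\le n^{1/3},\\ C'\sqrt a,&a>n^{1/3},\end{cases}\qquad\psi=\frac{\sigma_W^2\lambda^2}2+\frac{K_1}n,\qquad\beta=\lambda w+\psi .$$

*One cycle.* Put $u=\lambda(A-w\tau)-\psi\tau$. On $\{A\le n^{1/3}\}$ we have $\varphi(A)-\beta\tau=u\le K$, so that $e^u\le1+u+u^2/2+K|u|^3$. The right side is positive for all real $u$. Hence
$$\mathrm Ee^{\varphi(A)-\beta\tau}\le\mathrm E\big[1+u+\tfrac12u^2+K|u|^3\big]+\mathrm E\big[e^{C'\sqrt A};A>n^{1/3}\big].$$
The terms of order $\lambda^2$ cancel, $\lambda^3\le K/n$, and the last expectation is $o(1/n)$ by (6). The bound is therefore at most $1-K_1\mathrm E\tau/n+K/n+o(1/n)$, where $K$ does not depend on $K_1$. Choose $K_1$ large. Then, uniformly in $\lambda$,
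$$\mathrm Ee^{\varphi(A)-\beta\tau}\le1.\tag{7}$$

*All cycles.* Let $\Psi$ be the sum of $\varphi(A)$ over the cycles that meet $\{1,\ldots,n\}$. The cycle that contains time 1 is length-biased. By (6), its area $A_0$ satisfies $\mathrm Ee^{\varphi(A_0)}=\mathrm E[\tau e^{\varphi(A)}]/\mathrm E\tau\le K$. The later cycles $(\tau_l,A_l)$ are i.i.d. and independent of it. By (7),
$$e^{\varphi(A_0)}\prod_{l=1}^ie^{\varphi(A_l)-\beta\tau_l},\qquad i\ge0,$$
is a supermartingale.

For $2\le s\le n$, stop this supermartingale at the first cycle that ends at time $s-1$ or later. Let $E_s$ be the event that a cycle starts at $s$, and let $\Psi_s$ be the part of $\Psi$ from the cycles before it. On $E_s$, the lengths in the stopped product total at most $n$. Optional stopping gives $\mathrm E[e^{\Psi_s};E_s]\le Ke^{\beta n}$. Summing over the start of the last cycle,
$$\mathrm Ee^\Psi\le K+Ke^{\beta n}\sum_{s=2}^n\mathrm E\big[e^{\varphi(A)};\tau>n-s\big]\le Ke^{\beta n}.$$

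Let $V$ be the total area of those cycles in $\Psi$ that have $A>n^{1/3}$. Then $\Psi\ge\lambda(W_1+\cdots+W_n-V)+C'\sqrt V$. Including the independent normal noise,
$$\mathrm E\exp\{\lambda(U_n-V)+C'\sqrt V\}\le K\exp\{n\sigma^2\lambda^2/2\}.\tag{8}$$

*The tail.* For each integer $0\le v\le\lfloor x\rfloor-1$, apply (8) to $\{U_n\ge x,\ v\le V<v+1\}$ with $\lambda=(x-v-1)/(\sigma^2n)$. For $v=\lfloor x\rfloor$, apply it to $\{V\ge v\}$ with $\lambda=0$. Since $x/n$ is bounded, each of these events has probability at most
$$K\exp\Big\{-\frac{(x-v)^2}{2\sigma^2n}-C'\sqrt v\Big\}\le Ke^{-I_n(x)}e^{-(C'-C)\sqrt v}.$$
Summing over $v$ bounds $\mathrm P(U_n\ge x)$. The maximal version follows from (4) and $I_n(x)\le I_n(x-K_*)+C\sqrt{K_*}$. The case $x<K_*$ is covered by increasing $K$. □

### D.2. Boundary Rules

For any boundary rule and $1\le n\le1/\delta$, integration over $\theta\in[-n^{-1/2},0]$ gives
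$$F(T)\ge e^{-1}\mathrm E[\theta^-;S_n\ge g(n)]\ge\frac cn\,\mathrm P\big(U_n\ge g(n)+\sqrt n\big).\tag{9}$$
The next two lemmas provide upper bounds for $F$ and $D$.

**LEMMA 4.** *In the queue model, let $a>a^*$ and $N=1/(\delta L)$. Suppose that $g(n)\ge\sigma\sqrt{n(2h_n-\log h_n-K)}$ for $aL^3\le n\le N$, and that $g(n)\ge-K$ for $n>N$. Then*
$$\mathrm E\big[\theta^-;\ S_n\ge g(n)\text{ for some }n\ge aL^3\big]=o(\delta L^2).$$

**Proof of Lemma 4.** Cover the integers in $[aL^3,N]$ by $O(L^2)$ subintervals $[n',n]$ with $n'\ge(1-1/L)n$. On one such interval, $g$ is at least
$$x=\sigma\sqrt{n(2h_n-\log h_n-K-2)}\le\sigma\sqrt{2nL}.$$

We first show that $v=0$ attains the minimum in $I_n(x)$. Writing $v=(1-u)x$, this holds if and only if
$$C\ge(1+u)\sqrt{1-u}\;\frac{x^{3/2}}{2\sigma^2n}\qquad\text{for all }u\in[0,1].$$
The maximum of $(1+u)^2(1-u)$ is $32/27$, so the condition is $C^2\ge8x^3/(27\sigma^4n^2)$. Because $n\ge aL^3$, the right side is at most $4J\sqrt{a^*/a}<4J$. We can therefore fix $C<2\sqrt J$ such that
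$$I:=I_n(x)=\frac{x^2}{2\sigma^2n}=h_n-\tfrac12\log h_n-O(1).$$

For $\theta<0$, a crossing in $[n',n]$ requires $\max_{j\le n}U_j\ge(1+s)x$, where $s=n|\theta|/(2x)$. Rescaling $v$ shows that $I_n((1+s)x)\ge I\sqrt{1+s}$.

Choose $K_2$ so large that $\bar x=K_2\sqrt{nL}$ satisfies
$$I_n(\bar x)\ge\min\big\{\bar x^2/(8\sigma^2n),\ C\sqrt{\bar x/2}\big\}\ge2L .$$
Since $\bar x\le Kn^{2/3}$, Lemma 3 applies at $\min\{(1+s)x,\bar x\}$. The crossing probability is thus at most $Ke^{-I\sqrt{1+s}}+K\delta^2$. The interval contributes at most
$$K\frac{x^2}{n^2}\int_0^\infty s\,e^{-I\sqrt{1+s}}\,ds+K\delta^2\le K\frac{x^2}{n^2}\frac{e^{-I}}{I^2}+K\delta^2\le\frac{K\delta}{\sqrt{h_n}}.$$
As $h_n\ge\log L$, the sum over all intervals is $o(\delta L^2)$.

For times after $N$, apply (4) and (2) with $p=4$ on the intervals $(2^iN,2^{i+1}N]$. The crossing probability is at most $K\min\{1,(N\theta^2)^{-2}\}$. Its integral against $\theta^-f(\theta)$ is $O(1/N)=O(\delta L)$. □

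**LEMMA 5.** *In the queue model, fix $\varepsilon\in(0,1)$. Suppose that for each $\theta\ge\sqrt\delta$ there is an $n_\theta\ge\theta^{-2}$ such that $g(n)\le(1-\varepsilon)n\theta$ for all multiples $n$ of $m$ that exceed $n_\theta$. Then the boundary rule satisfies*
$$D(T)\le\delta\,\mathrm E\big[\theta(m+n_\theta);\,\theta\ge\sqrt\delta\big]+O(\delta L).$$

**Proof of Lemma 5.** For such $n$, (2) gives $\mathrm P_\theta(T>n)\le\mathrm P(U_n<-\varepsilon n\theta)\le K(n\theta^2)^{-2}$. Hence
$$\mathrm E_\theta T\le m\sum_{i\ge0}\mathrm P_\theta(T>im)\le m+n_\theta+K\theta^{-2}.$$
Use $1-e^{-\delta T}\le\delta T$ and integrate. Values $0<\theta<\sqrt\delta$ contribute $O(\delta)$. □

**Proof of Theorem 1.** By (1), $g_*$ has the following properties:

- it satisfies the hypotheses of Lemma 4;
- $g_*(n)\le K\sqrt{nL}$ for all $n\ge1$;
- $g_*(n)\sim\sigma\sqrt{2(t_0+n)L}$ uniformly for $0\le n\le KL^3$.

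In particular, $T_m\ge m$. Together with Lemma 5, applied with $n_\theta=KL/\theta^2$, this gives
$$(1-e^{-\delta m})\,\mathrm E[\theta^+]\le D(T_m)\le\delta m\,\mathrm E[\theta^+]+O(\delta L^2).\tag{10}$$
If $a>a^*$, apply Lemma 4 with a constant strictly between $a^*$ and $a$. It gives $F(T_m)=o(\delta L^2)$, which proves (ii).

For (i), put $x=g_*(m)+\sqrt m$. If $a=0$, then $\sqrt x+x/m=o(L)$. Lemma 2(i) and (9) give $R(T_m)\ge\delta^{o(1)}$, and always $R(T_m)\le\mathrm E|\theta|$.

If $0<a<a^*$, then $x\sim\sigma\sqrt{2a}\,L^2$. For $u\in[0,1]$, take $y=ux$ and $v=(1-u)x$. Uniformly in $u$,
$$\frac1L\Big(\frac{y^2}{2\sigma^2m}+2\sqrt{Jv}\Big)\to u^2+\Big(\frac a{a^*}\Big)^{1/4}\sqrt{\tfrac{32}{27}(1-u)}.\tag{11}$$
The minimizing $u$ is less than 1, because $\kappa(a)<1$. Lemma 2(ii) and (9) then give $R(T_m)\ge\delta^{\kappa(a)+o(1)}$.

For the reverse inequality, note that boundedly many reviews occur before time $2a^*L^3$. Apply Lemma 3 and the calculation in (11) at each of them, and let $C\uparrow2\sqrt J$. Since $\kappa$ is nondecreasing, each contributes at most $\delta^{\kappa(a)-o(1)}$ to $F$. Lemma 4 and (10) bound the remaining loss by $O(\delta L^3)$. This proves (i).

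Finally, consider any choice of $m=m(\delta)$. Along a subsequence on which $m/L^3$ has a limit below $a^*$, part (i) gives $R(T_m)/(\delta L^3)\to\infty$. Along one with a limit in $[a^*,\infty]$, (10) gives $R(T_m)\ge(a^*-o(1))\mathrm E[\theta^+]\delta L^3$. Part (ii), with $a\downarrow a^*$, supplies the matching upper bound. □

**Proof of Theorem 2.** We first show that a small loss forces a high boundary, and that a high boundary forces delay. We then construct a boundary that attains the bound. Fix $\varepsilon\in(0,1/4)$.

*Lower bound.* We may assume that $R(T)\le\delta L^3$. Then $g(0)>0$, and (9) gives
$$\mathrm P\big(U_n\ge g(n)+\sqrt n\big)\le KL^3e^{-h_n},\qquad1\le n\le1/\delta .$$
Comparison with Lemma 2 shows that
$$g(n)\ge\begin{cases}nL^{1/4},&1\le n\le L^{3/2},\\ (1-\varepsilon)L^2/(4J),&L^{3/2}\le n\le L^3,\\ (1-\varepsilon)\sigma\sqrt{2nh_n},&L^2\le n\le\delta^{\varepsilon-1}.\end{cases}\tag{12}$$
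The first line uses part (i) with $x=2nL^{1/4}$. The second uses part (ii) with $y=0$ and $v=(1-\varepsilon)L^2/(4J)+\sqrt n$. The third uses part (ii) with $y=(1-\varepsilon)\sigma\sqrt{2nh_n}+\sqrt n$ and $v=L$. The bounds are uniform in $n$ and in the rule, because Lemma 2(ii) holds along every sequence.

Define
$$N_\theta=\begin{cases}(1-2\varepsilon)L^2/(4J\theta),&\varepsilon\le\theta\le1/\varepsilon,\\ 2(1-2\varepsilon)^2\sigma^2\theta^{-2}\log(\theta^2/\delta),&\delta^{1/2-\varepsilon}\le\theta\le\delta^\varepsilon.\end{cases}$$
In both ranges, $N_\theta\le\delta^{\varepsilon-1}$ and
$$g(n)-n\theta\ge c\sqrt n\,L^{1/4},\qquad1\le n\le N_\theta .$$
For the first range of $\theta$, and for $n\le L^2$ in the second, this follows from the first two lines of (12). For the remaining $n$, use the third line together with
$$h_n\ge\log(\theta^2/\delta)-O(\log L),\qquad n\theta\le(1-2\varepsilon)\sigma\sqrt{2n\log(\theta^2/\delta)}.$$

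Apply (4) and (2) with $p=6$ on $O(L)$ dyadic intervals. The probability that $U_n\ge c\sqrt nL^{1/4}$ for some $1\le n\le1/\delta$ is at most $KL\cdot L^{-3/2}$. Thus $\mathrm P_\theta(T>N_\theta)\to1$ uniformly, and $D(T)\ge(1-o(1))\,\delta\int\theta N_\theta f(\theta)\,d\theta$ over the two ranges. Substituting $h=\log(\theta^2/\delta)$ in the second range gives
$$\liminf\frac{D(T)}{\delta L^2}\ge\frac{1-2\varepsilon}{4J}\,\mathrm P(\varepsilon\le\theta\le1/\varepsilon)+(1-2\varepsilon)^2(1-4\varepsilon)\frac{\sigma^2f(0)}2 .$$
Let $\varepsilon\to0$.

*Upper bound.* Take
$$g(n)=(1+\varepsilon)\Big(\sigma\sqrt{2nh_n^+}+\frac{L^2}{4J}\Big),$$
and fix $C<2\sqrt J$ with $C^2(1+\varepsilon/2)\ge4J$. We bound $F$ over three ranges of time.

Let $x=(1+\varepsilon)L^2/(4J)$ and $n_0=\lceil aL^3\rceil$. In the definition of $I_{n_0}(x)$, either $v\ge(1+\varepsilon/2)L^2/(4J)$ or $x-v\ge\varepsilon L^2/(8J)$. So $I_{n_0}(x)\ge L$ for a small enough fixed $a>0$. By Lemma 3, crossings up to time $n_0$ contribute $O(\delta)$.

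For $n_0\le n\le2a^*L^3$, either $v\ge x$ or $g(n)-v\ge(1+\varepsilon)\sigma\sqrt{2nh_n}$. Hence
$$I_n(g(n))\ge\min\{C\sqrt x,\ (1+\varepsilon)^2h_n\}\ge(1+c)L,$$
and these times contribute $O(L^3\delta^{1+c})$. Lemma 4 covers all later times. Therefore $F(T)=o(\delta L^2)$.

For the delay, put $\chi=(1+\varepsilon)/(1-\varepsilon)$ and $h(\theta)=\min\{L,\log(\theta^2/\delta)\}$. Since $h_n^+\le h(\theta)$ for $n>\theta^{-2}$, Lemma 5 applies with $m=1$ and
$$\sqrt{n_\theta}=\frac{1+\chi\sigma\sqrt{2h(\theta)}}\theta+L\sqrt{\frac\chi{4J\theta}}.$$
Expanding the square,
$$\theta n_\theta=\frac{2\chi^2\sigma^2h(\theta)}\theta+\frac{\chi L^2}{4J}+O\Big(\frac{\sqrt L}\theta+\frac{L^{3/2}}{\sqrt\theta}\Big).$$
Also $\mathrm E[h(\theta)/\theta;\theta\ge\sqrt\delta]=f(0)L^2/4+O(L)$. It follows that
$$D(T)\le\chi^2R_0+\chi\,\frac{\mathrm P(\theta>0)}{4J}\,\delta L^2+O(\delta L^{3/2}).$$
Let $\varepsilon\to0$. □

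### D.3. General Mixing Output

**Proof of Theorem 3.** We analyze the median test, then the errors of the clipped test, and then the delay for small $\theta$. Fix $p\in(2,q)$.

*The median test.* Fix $\ell$. View the computation as a tree whose level-0 nodes are the batch means. Call a node *bad* if its value differs from $\theta$ by at least $\sqrt{(\log L)/\ell}$. Let $p_i$ be the probability that a given level-$i$ node is bad. It does not depend on $\theta$, and Chebyshev's inequality gives $p_0\le K/\log L$.

A bad node has at least seven bad children among its thirteen. Four of them are pairwise nonadjacent. Since $\binom{13}4=715$, (3) gives
$$p_{i+1}\le715\,\big(p_i^4+3\alpha(13^i\ell)\big).$$
Choose $b\ge3$ with $\exp\{b(4-13^\gamma)\}\ge1430$. We claim that $p_i\le\exp(-b\,13^{\gamma i})$ for all $i$.

This holds for $i=0$ when $\delta$ is small. Suppose that it holds for $i$. Then $715p_i^4\le\frac12\exp(-b\,13^{\gamma(i+1)})$ by the choice of $b$. The mixing term is at most $K\exp(-c\ell^\gamma13^{\gamma i})$. It obeys the same bound, uniformly in $i$, because $\ell\ge\log L\to\infty$. The claim follows.

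The root is therefore bad with probability at most $\exp(-bH^\gamma)\le\delta^3$. There are $O(L)$ values of $\ell$, so the median test contributes $O(L\delta^3)$ to $F$.

For $\theta\ge\sqrt\delta$, consider the first admissible $\ell\ge4(\log L)/\theta^2$. The test succeeds there unless the root is bad. Hence
$$\mathrm P_\theta(T>\bar n_\theta)\le\delta^3,\qquad\bar n_\theta=8H(\log L)(1+\theta^{-2}).\tag{13}$$
Put $\theta_1=\exp(-(\log L)^2)$. By (13), values $\theta\ge\theta_1$ contribute $O(\delta L^{1/\gamma}(\log L)^3)$ to $D$. Values $0<\theta<\sqrt\delta$ contribute $O(\delta)$.

*Errors of the clipped test.* At a review time $n$, let $\ell$ now denote the retained length of a segment. Set
$$M=\sqrt n/L,\qquad k_n=h_n+\varepsilon L\in[\varepsilon L/2,\,2L],\qquad\lambda=\sqrt{2k_n/n}\,/\sigma .$$
Uniformly over review times, $r$ exceeds every fixed power of $L$, $r\ell\sim n$, and $\lambda M\to0$. For every real $x$,
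$$e^{\lambda\min\{x,M\}}\le1+\lambda x+e^{\lambda M}\lambda^2x^2/2 .$$
For $\theta\in\{0,-L/\sqrt n\}$, we have $\mathrm E_\theta B_i=\ell\theta$ and $\mathrm E_\theta B_i^2=(1+o(1))\sigma^2\ell$.

Apply (3) to the variables $e^{\lambda\min\{B_i,M\}-\lambda M}$. After multiplying back by $e^{\lambda Mr}$, the error is at most
$$re^{\lambda Mr}\alpha(\lceil n^{1/4}\rceil)\le Kr\exp\{n^{\gamma/5}-cn^{\gamma/4}\}\le\delta^3 .$$
For these two values of $\theta$, Markov's inequality now gives
$$\mathrm P_\theta(\text{the test succeeds at }n)\le\exp\{\lambda r\ell\theta-k_n+o(L)\}+\delta^3 .$$
At $\theta=0$ this is at most $n\delta^{1+\varepsilon-o(1)}$. At $\theta=-L/\sqrt n$ it is at most $\delta^2$, because $\lambda r\ell|\theta|\ge cL^{3/2}$.

The success probability is nondecreasing in $\theta$. One review therefore contributes at most $K(L^2/n)\,n\delta^{1+\varepsilon-o(1)}+K\delta^2$ to $F$. The $O(L)$ reviews together contribute $o(\delta)$.

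*Delay for $\sqrt\delta\le\theta\le\theta_1$.* Set
$$n_\theta=2(1+\varepsilon)^2\sigma^2\theta^{-2}\big(\log(\theta^2/\delta)+\varepsilon L\big),\qquad\hat n=\max\{n_\theta,\bar n_\theta\}\le L^K\theta^{-2}.$$
Every grid point $n\in[n_\theta,3\hat n]$ is a review time. For such $n$ we have $n\ge\theta^{-2}$, so the threshold satisfies $\sigma\sqrt{2nk_n}\le n\theta/(1+\varepsilon)$. Also $\ell\theta\le\sqrt nL^K/r\le M/2$.

By (2), the probability that some $B_i$ is clipped is at most
$$Kr\ell^{p/2}M^{-p}\le Kr^{1-p/2}L^p.$$
This is smaller than every fixed power of $1/L$, and hence at most $K(n\theta^2)^{-p/2}$.

The noise in $\sum_iB_i$ equals $U_n$ minus at most $r+1$ sums, each over at most $\lceil n^{1/4}\rceil$ consecutive terms. By (2) and Minkowski's inequality, its $p$-norm is at most $K\sqrt n+Krn^{1/8}\le K\sqrt n$. If nothing is clipped, the test fails only when this noise is below $-cn\theta$. Thus
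$$\mathrm P_\theta(T>n)\le K(n\theta^2)^{-p/2}.$$
Because $p>2$, summing over the geometric grid gives
$$\mathrm E_\theta\min\{T,\hat n\}\le(1+\varepsilon)n_\theta+K\theta^{-2}.$$
By (13), $\mathrm P_\theta(T>\hat n)\le\delta^3$. This range of $\theta$ therefore contributes at most
$$2(1+\varepsilon)^3\sigma^2\big(f(0)+o(1)\big)\,\delta\int_{\sqrt\delta}^1\frac{\log(\theta^2/\delta)+\varepsilon L}\theta\,d\theta+O(\delta L)$$
to $D$. The integral equals $(1+2\varepsilon)L^2/4$, and $1+2\varepsilon\le(1+\varepsilon)^2$. Adding the contributions proves the theorem. □

**Proof of Lemma 1.** The upper bound follows from Theorem 3, with $\gamma=0.54$ and $\varepsilon\to0$.

For the lower bound, note that the posterior mean has independent normal increments. Lowering it by $a>0$ lowers the value of any stopping time of those increments by at most $a$. The optimal stopping set at each time is therefore an upper half-line, as in Chick and Gans's proof of their Theorem 1. So a boundary rule is optimal.

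By (9) and the normal tail, a boundary rule with $R\le\delta L^3$ has $g(n)\ge(1-\varepsilon)\sigma\sqrt{2nh_n}$ for all $1\le n\le\delta^{\varepsilon-1}$. Inequality (4) holds by symmetry. The delay argument in the proof of Theorem 2, restricted to $\delta^{1/2-\varepsilon}\le\theta\le\delta^\varepsilon$, then gives $R\ge(1-o(1))R_0$ as $\varepsilon\to0$. □

**Proof of Theorem 4.** Each $Q_j$ is Poisson, so it has moments of all orders. The covariances $\mathrm{Cov}(Q_0,Q_j)=\nu\mathrm E(G-|j|)^+$ sum to $\nu\mathrm EG^2$, so the asymptotic variance is $\sigma^2$.

Let $N_n$ count the jobs that are present at all of the times $1,\ldots,n$. It is independent of the other jobs and is Poisson with mean
$$\pi_n=\nu\sum_{j\ge n-1}e^{-\zeta j^\gamma}=\exp\{-(\zeta+o(1))n^\gamma\}.$$
When $N_n=0$, the queue from time $n$ onward contains only jobs that arrived after time 1. Hence $\alpha(n-1)\le2\pi_n$ for $n\ge2$, and Condition Mix($\gamma$) holds.

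The first $n$ outputs depend on $\theta$ and $N_n$ only through $\theta+N_n$. Since $\mathrm P(N_n=1)=\pi_n\mathrm P(N_n=0)$, every rule satisfies
$$\mathrm P_{\theta-1}(T\le n)\ge\pi_n\,\mathrm P_\theta(T\le n,\,N_n=0).$$
Fix $\varepsilon\in(0,1)$, and pair each $\theta\in(0,1-\varepsilon)$ with $\theta-1$. Then
$$\begin{aligned}R(T)\ge\int_0^{1-\varepsilon}\Big[&\theta f(\theta)(1-e^{-\delta n})\,\mathrm P_\theta(T>n)\\&+(1-\theta)f(\theta-1)e^{-\delta n}\pi_n\,\mathrm P_\theta(T\le n,N_n=0)\Big]\,d\theta .\end{aligned}$$
Take $n=\lfloor((1-\varepsilon)L/\zeta)^{1/\gamma}\rfloor$, so that $\pi_n=\delta^{1-\varepsilon+o(1)}$ and $\pi_n/(\delta n)\to\infty$. The coefficient of the second probability then exceeds that of the first, uniformly in $\theta$. The two probabilities sum to at least $\mathrm P(N_n=0)\to1$. Uniformly over all rules,
$$R(T)\ge(1-o(1))\,\delta n\,\mathrm E[\theta;\,0<\theta<1-\varepsilon].$$
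Let $\varepsilon\to0$. □

## E. Extensions

This section records two reformulations to which the theorems apply, and then states what remains open.

### E.1. Sampling Costs

Suppose that each observation costs $(1-e^{-\delta})\bar c$, where the present cost $\bar c$ of simulating forever is held fixed. A rule then earns $-\bar c+e^{-\delta T}(\theta+\bar c)$. All four theorems apply after $\theta$ and the outputs are shifted by $\bar c$. This is the discrete-time form of the shift in Chick and Gans (2009, Theorem 3).

### E.2. The One-Armed Bandit

Expanding the discount factor gives
$$\frac{R(T)}{1-e^{-\delta}}=\sum_{n\ge0}e^{-\delta n}\Big(\mathrm E[\theta^+;T>n]+\mathrm E[\theta^-;T\le n]\Big).$$
Consider operating a system with costs $X_j$ until time $T$, and then switching to one with known cost zero. The right side is the discounted Bayes regret of this policy, measured in steady-state mean costs. By Theorem EC.1 of Chick and Gans, $T_1$ is the rule based on the diffusion approximation to the normal Gittins index. Theorem 1 shows that its regret in the queue model is $\delta^{-1+o(1)}$, even though it uses the correct asymptotic variance. Procedure $\mathcal{MC}$, with $\gamma=0.54$, has regret $O(L^2)$.

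### E.3. Limits of the Analysis

The results are asymptotic, and the remainder terms depend on the law of the noise. We make no claim that Procedure $\mathcal{MC}$ is well tuned for a given $\delta$. The lower bounds concern a fixed prior and do not contradict diffusion limits in which $\delta t_0$ stays fixed.

Theorems 1 and 2 use the fact that long busy periods push the output toward the stopping boundary. The opposite sign, a retirement option, and $k>1$ alternatives are not treated here. For $\gamma\le1/2$, the factor $(\log L)^3$ between Theorems 3 and 4 remains open.
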